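# ON THE ESTIMATION OF ENTROPY BY HISTOGRAMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Morton (1993, *Ann. Inst. Statist. Math.*, **45**, 69–88) showed that, under conditions on a univariate density and on the binwidth, the histogram estimator of negative entropy lies within $o(n^{-1/2})$, in mean, of the sample average of the true log-density. We give a short proof based on the inequalities of Jensen and Cauchy–Schwarz. Their binwidth condition is unchanged, but the density need only be positive and continuously differentiable, with finite entropy and finite Fisher information. For such densities the proof gives an explicit error bound at every sample size. We also prove their second-order expansion for densities with exponentially decreasing tails, correcting a misprinted constant.

*Key words and phrases*: Entropy, Fisher information, histogram estimator, Jensen's inequality, likelihood ratio, root-$n$ consistency.

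## 1. Introduction

This paper concerns the work of Hall and Morton (1993), hereafter HM, on histogram estimators of entropy. Our chief aim is to simplify the proof of their general theorem on root-$n$ consistency (their Theorem 2.2). A second aim is to give a direct proof of their other theorem (their Theorem 2.1), for which they outline modifications to an argument of Hall (1990). Both results are univariate. We do not treat kernel estimators.

Let $X_1,\ldots,X_n$ be independent with density $f$ on the real line. As in HM, the integral $I=\int f\log f$ is assumed throughout to converge absolutely. Write $\hat f$ for the histogram with binwidth $h$, and put

$$
\hat I=n^{-1}\sum_{j=1}^n\log\hat f(X_j),\qquad \bar I=n^{-1}\sum_{j=1}^n\log f(X_j).
$$

HM give conditions under which $E|\hat I-\bar I|=o(n^{-1/2})$. Their proof rests on a three-part lemma. Two parts estimate a mean and a variance by a second-order Taylor expansion with truncated remainders. The third divides the bins according to their expected counts, and uses a further expansion, third binomial moments and Bernstein's inequality.

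These steps can be avoided by starting from the identity

$$
E|\hat I-\bar I|=E(\hat I-\bar I)+2E(\bar I-\hat I)^+, \tag{1.1}
$$

where $t^+=\max(t,0)$. Each term on the right needs only an upper bound. Jensen's inequality bounds the first, treating all bins alike and using no smoothness. The second is controlled by a log-likelihood ratio, whose negative part has mean at most one, so no variance need be calculated.

We know of no earlier proof of this theorem other than that of HM. Related later work treats histograms for compactly supported Lipschitz densities (Pichler *et al.* (2020)), or different estimators (e.g. Delattre and Fournier (2017), Berrett *et al.* (2019), Han *et al.* (2020)).

The individual devices that we use have precedents. The intermediate statistic $\tilde I$ below is due to HM. Paninski (2003, Proposition 1) bounded the bias of the discrete plug-in estimator through a nonnegative divergence and Jensen's inequality, and Cohen *et al.* (2021, Lemma 5) extended his bound to countable alphabets. Smoothing error is related to $\chi^2$ divergence and Fisher information by Han *et al.* (2020, Subsection 3.1) in the case of kernels. Cont and Heidari (2026, Lemma 5.4) bound divergence within a cell by Fisher information. Controlling a log-likelihood ratio through its mean and its negative part goes back to Pinsker (1964); see also Barron (1986). Our contribution is the combination of these ideas through (1.1) and the chain (2.6) below.

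## 2. Histogram estimators

### 2.1 *Summary*

Subsection 2.2 states a finite-sample inequality and the root-$n$ theorem which follows from it. Subsection 2.3 states the expansion for exponentially decreasing tails. Proofs are given in Subsection 2.4. The root-$n$ theorem does not depend on the expansion.

### 2.2 *An error bound and root-$n$ consistency*

Fix a real number $v$, and partition the line into intervals $B_i$ of length $h$ with centres $v+ih$. Let $N_i$ be the number of observations in $B_i$. For $x\in B_i$ put

$$
\hat f(x)=N_i/(nh),\qquad g(x)=h^{-1}\int_{B_i}f .
$$

Both $\hat f$ and $g$ are probability densities, and $\hat I=n^{-1}\sum_iN_i\log\{N_i/(nh)\}$, with $0\log0=0$. Our regularity condition is

$$
f>0 \text{ and } f' \text{ is continuous on } (-\infty,\infty),\qquad J=\int (f')^2/f<\infty . \tag{2.1}
$$

**THEOREM 2.1.** *Assume (2.1) and $\int f|\log f|<\infty$. Then for all $n\ge1$ and $h>0$,*

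$$
E|\hat I-\bar I|\le\int f\log\Bigl(1+\frac1{nhf}\Bigr)+2Jh^2+\frac2n . \tag{2.2}
$$

**THEOREM 2.2.** *Assume (2.1) and $\int f|\log f|<\infty$. Let $h=h(n)$, let $x_{1n}<0<x_{2n}$ be solutions of $f(x)=(nh)^{-1}$, and suppose that*

$$
(nh)^{-1}(x_{2n}-x_{1n})+\int_{(-\infty,x_{1n})\cup(x_{2n},\infty)}f|\log f|+h^2=o(n^{-1/2}). \tag{2.3}
$$

*Then $E|\hat I-\bar I|=o(n^{-1/2})$.*

This contains Theorem 2.2 of HM. Indeed, (2.3) is their condition (2.13), and (2.1) is part of their condition (2.12). We do not need their assumptions on $f''$, nor their assumption that $f'/f$ is bounded, which excludes the normal density.

If also $\int f(\log f)^2<\infty$, then Theorem 2.2 and the central limit theorem for $\bar I$ show that $n^{1/2}(\hat I-I)$ is asymptotically normal with mean zero and variance $\int f(\log f)^2-I^2$.

### 2.3 *Theory for densities with exponentially decreasing tails*

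Put $f_1(x)=f(x)$ and $f_2(x)=f(-x)$. Suppose that, for positive constants $b_{k1}$, $b_{k2}$ and $\alpha_k$,

$$
\begin{gathered}
f>0 \text{ and } f' \text{ is continuous on } (-\infty,\infty),\\
f_k'(x)\sim (d/dx)\,b_{k1}\exp(-b_{k2}x^{\alpha_k})\ \text{ as } x\to\infty,\quad k=1,2 .
\end{gathered}\tag{2.4}
$$

Fix $\delta,C>0$, and let $\mathcal H_n$ be a nonempty subset of $[n^{-1+\delta},n^{-\delta}]$ with $O(n^C)$ elements. Define

$$
m=m(n,h)=h^{-1}\sum_{k=1}^2\bigl(b_{k2}^{-1}\log nh\bigr)^{1/\alpha_k}.
$$

**THEOREM 2.3.** *Under (2.4), uniformly in $h\in\mathcal H_n$,*

$$
\hat I=\bar I+\frac m{2n}-\frac{Jh^2}{24}+o_p\Bigl(\frac mn+h^2\Bigr). \tag{2.5}
$$

*That is, the maximum over $\mathcal H_n$ of the absolute remainder divided by $m/n+h^2$ tends to zero in probability.*

This is Theorem 2.1 of HM with misprints corrected. Their formula (2.9) has the coefficient $b_{k2}$ in place of $b_{k2}^{-1/\alpha_k}$, although their outline of proof arrives at the latter value. In (2.4) we have also restored the subscripts on $\alpha$ and the sign of the derivative in the left tail.

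### 2.4 *Proofs*

Throughout, put

$$
\tilde I=n^{-1}\sum_{j=1}^n\log g(X_j),\qquad T=\bar I-\tilde I=n^{-1}\sum_{j=1}^n\log\frac{f(X_j)}{g(X_j)},\qquad \epsilon=(nh)^{-1}.
$$

**Proof of Theorem 2.1**

(i) *The first term in (1.1).* Given $X_1$, the bin containing $X_1$ holds on average $1+(n-1)hg(X_1)$ observations. Hence $E\{\hat f(X_1)\mid X_1\}\le g(X_1)+\epsilon$, and

$$
E\hat I=E\log\hat f(X_1)\le\int f\log(g+\epsilon)=\int g\log(g+\epsilon)\le\int f\log(f+\epsilon). \tag{2.6}
$$

The first inequality is Jensen's, conditional on $X_1$. The next equality holds because on each bin $g$ is the average of $f$. The last inequality is Jensen's on each bin, for the convex function $t\log(t+\epsilon)$. Subtracting $E\bar I=\int f\log f$ gives

$$
E(\hat I-\bar I)\le\int f\log(1+\epsilon/f). \tag{2.7}
$$

(ii) *The second term in (1.1).* Since $\hat f$ and $g$ are densities, Jensen's inequality gives $\hat I-\tilde I=\int\hat f\log(\hat f/g)\ge0$. Thus $\bar I-\hat I\le T$. Now $t^+\le t+e^{-t}$ for every real $t$, and $Ee^{-nT}=(\int g)^n=1$ by independence. Taking $t=nT$ we obtain

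$$
E(\bar I-\hat I)^+\le ET+n^{-1}. \tag{2.8}
$$

(iii) *The mean of $T$.* We have $ET=\sum_iD_i$, where $D_i=\int_{B_i}f\log(f/g)\ge0$. Put $J_i=\int_{B_i}(f')^2/f$. The continuous function $f$ attains its average somewhere in $B_i$. So on that bin, by the Cauchy–Schwarz inequality,

$$
(f-g)^2\le\Bigl(\int_{B_i}|f'|\Bigr)^2\le hg\,J_i .
$$

Since $\log t\le t-1$, it follows that

$$
D_i\le\int_{B_i}f\Bigl(\frac fg-1\Bigr)=\int_{B_i}\frac{(f-g)^2}{g}\le h^2J_i. \tag{2.9}
$$

Therefore $ET\le Jh^2$. Substituting (2.7) and (2.8) into (1.1) proves (2.2). ∎

**Proof of Theorem 2.2**

Since $\int|f'|\le J^{1/2}$, the density $f$ has limits at $\pm\infty$, and these must be zero. In particular $f|\log f|>0$ for large $|x|$, so (2.3) forces $x_{1n}\to-\infty$ and $x_{2n}\to\infty$. Hence $\epsilon=f(x_{2n})\to0$, and for large $n$ we have $f+\epsilon\le1$ outside $[x_{1n},x_{2n}]$.

The integrand $f\log(1+\epsilon/f)$ in (2.2) is then at most $f|\log f|$ outside that interval, and at most $\epsilon$ inside it. By (2.3), the right-hand side of (2.2) is $o(n^{-1/2})$. ∎

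**Proof of Theorem 2.3**

We use the inequality of Rosenthal (1970): for independent variables $\xi_i$ and each integer $r\ge1$,

$$
E\Bigl\{\sum_i(\xi_i-E\xi_i)\Bigr\}^{2r}\le K_r\Bigl\{\Bigl(\sum_iE\xi_i^2\Bigr)^r+\sum_iE\xi_i^{2r}\Bigr\}, \tag{2.10}
$$

where $K_r$ depends only on $r$. By Fatou's lemma it extends to infinite series with $\sum E|\xi_i|<\infty$. Below, $K$ denotes a generic constant not depending on $n$ or $h$.

Integrating (2.4) gives $f_k(x)\sim b_{k1}\exp(-b_{k2}x^{\alpha_k})$. Hence $X_1$ has all moments finite, $|f'(x)/f(x)|\le K(1+|x|)^a$ for some $a\ge0$, and (2.1) holds.

Put $\lambda_i=EN_i$ and $\phi(y,\lambda)=y\log(y/\lambda)-y+\lambda$. Since $\sum N_i=\sum\lambda_i=n$,

$$
\hat I-\bar I=n^{-1}S-T,\qquad\text{where } S=\sum_i\phi(N_i,\lambda_i).
$$

We shall show that for every sequence $h=h(n)\in\mathcal H_n$, every $\eta>0$ and every integer $r\ge1$,

$$
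P\{|T-Jh^2/24|>\eta(m/n+h^2)\}=O(m^{-r}), \tag{2.11}
$$

$$
P(|S-m/2|>\eta m)=O(n^{1/2}m^{-r}). \tag{2.12}
$$

These bounds suffice. For each probability, choose $h(n)$ to maximize it over $\mathcal H_n$. As $m\ge h^{-1}\ge n^\delta$ for large $n$, the sum of the probabilities over $\mathcal H_n$ is $O(n^{C+1/2-\delta r})$. This tends to zero when $r$ is large, giving (2.5).

(i) *Proof of (2.11).* Fix $A>0$. Uniformly over the $O(h^{-1})$ bins which meet $[-A,A]$, we have $f(x)-g(x)=f'(c_i)(x-c_i)+o(h)$, where $c_i$ is the centre of $B_i$. For these bins,

$$
D_i=\int_{B_i}\phi(f,g)=\int_{B_i}\frac{(f-g)^2}{2g}+O(h^4)=\frac{h^2J_i}{24}+o(h^3).
$$

By (2.9), the other bins contribute between $0$ and $h^2\int_{|x|>A}(f')^2/f$. Letting $n\to\infty$ and then $A\to\infty$ shows that $ET=Jh^2/24+o(h^2)$.

Since $g(x)=f(y)$ for some $y$ with $|y-x|\le h\le1$, we have $|\log\{f(x)/g(x)\}|\le Kh(2+|x|)^a$. Thus (2.10) gives $E(T-ET)^{2r}=O\{(h^2/n)^r\}$. As $(m/n+h^2)^2\ge mh^2/n$, Markov's inequality yields (2.11).

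(ii) *Counting bins.* Suppose that $0\le\psi(\lambda)\le K\min(1,\lambda^{1/2})$ and that $\psi$ has a limit $\psi(\infty)$ at infinity. We claim that

$$
\sum_i\psi(\lambda_i)=h^{-1}\int\psi\{nhg(x)\}\,dx=m\{\psi(\infty)+o(1)\}. \tag{2.13}
$$

Consider the integral over $x>0$. Write $\alpha=\alpha_1$, $b=b_{12}$, $L=\log nh$ and $u=(L/b)^{1/\alpha}$, and note that $L\to\infty$. For fixed $t>0$,

$$
nhg(ut)=\exp[L\{1-t^\alpha+o(1)\}],
$$

which tends to infinity if $t<1$ and to zero if $t>1$. Also $g(x)\le K\exp(-bx^\alpha/2)$ for all $x>0$. Hence $nhg(ut)\le K\exp(1-t^\alpha/2)$ whenever $t^\alpha\ge2$ and $L\ge1$. By dominated convergence,

$$
\int_0^\infty\psi\{nhg(x)\}\,dx=u\int_0^\infty\psi\{nhg(ut)\}\,dt=u\{\psi(\infty)+o(1)\}.
$$

The same argument applies to $x<0$, and adding the two results proves (2.13).

(iii) *Proof of (2.12).* Let $M$ be Poisson with mean $\lambda$, and put $Y=\phi(M,\lambda)\ge0$. We first show that, for each integer $s\ge1$,

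$$
EY^s\le K_s\min(1,\lambda^{1/2}),\qquad\text{and}\qquad EY\to\tfrac12\ \text{ as }\lambda\to\infty. \tag{2.14}
$$

For $\lambda\ge1$ put $W=(M-\lambda)/\lambda^{1/2}$. Then $Y\le W^2$, because $\log t\le t-1$. The variable $W$ has mean zero and $j$th cumulant $\lambda^{1-j/2}\le1$ for $j\ge2$, so each of its moments is bounded. As $\lambda\to\infty$, Taylor's formula gives $Y-W^2/2\to0$ in probability. This difference is bounded in $L^2$ and $EW^2=1$, so $EY\to1/2$.

For $\lambda<1$ we have $Y\le M^2(1+|\log\lambda|)+\lambda$ and $EM^{2s}\le\lambda\sum_{l\ge1}l^{2s}/l!$. Thus $EY^s$ is at most a constant multiple of $\lambda(1+|\log\lambda|)^s$, and so of $\lambda^{1/2}$. This proves (2.14).

We finish with the classical device of Poisson conditioning. Let the $M_i$ be independent Poisson variables with means $\lambda_i$, and put $S^*=\sum_i\phi(M_i,\lambda_i)$. By (2.13) and (2.14),

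$$
ES^*=m/2+o(m),\qquad \sum_iE\{\phi(M_i,\lambda_i)^s\}=O(m)\quad\text{for each } s .
$$

Hence (2.10) gives $E(S^*-ES^*)^{2r}=O(m^r)$, and so $P(|S^*-m/2|>\eta m)=O(m^{-r})$.

Conditional on $\sum M_i=n$, the sequence $(M_i)$ has the distribution of $(N_i)$. The conditioning event has probability $e^{-n}n^n/n!\sim(2\pi n)^{-1/2}$. Dividing by this probability gives (2.12). ∎
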